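\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{{\rm e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\F}{\mathrm{F}}

\begin{document}
\title{A Universal Plotkin Bound for Unitary and Grassmannian Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative position of two codewords in the unitary group $U(n)$ is described by $n$ angles, and the usual design criteria are increasing functions of these angles. We bound all the angles at once. For every $\varepsilon>0$ there is a constant $K$ such that any $\e^{Kn}$ matrices in $U(n)$ include two whose $j$-th smallest angle is at most $\pi j/n+\varepsilon$ for every $j$. The values $\pi j/n$ are the asymptotic angles of a random pair. The bound is attained within $\varepsilon$ by codes of size $\e^{\Omega(n^{2})}$, and for small $\varepsilon$ it fails for some codes of size $\e^{\Omega(n)}$. We prove the corresponding bound for the distribution of principal angles between subspaces, where Wachter's law replaces the uniform one. For every distance on $U(n)$ that averages a continuous nondecreasing function of the angles, this gives the exact threshold at which the logarithm of the optimal code size drops from order $n^{2}$ to at most order $n$. The proof shows that free independence appears inside every sufficiently large code, and then solves the resulting extremal problem.
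\end{abstract}

\begin{IEEEkeywords}
Free probability, Grassmann manifold, Plotkin bound, principal angles, unitary codes.
\end{IEEEkeywords}

\section{Introduction}
Codes in the unitary group and the Grassmann manifold are judged by several inequivalent distances. The chordal distance governs space-time codes at low signal-to-noise ratio, the Chernoff bound at a general ratio leads to a determinant~\cite{HS}, and the geodesic distance is natural for packing~\cite{CHS,Henkel}. For each of them, the first asymptotic question is how large the minimum distance can be if the code is to carry a positive number of bits per matrix entry. For block codes in the Hamming metric, Plotkin's bound answers the corresponding question: the threshold is the distance between two random words.

Wei, Pitaval, Corander and Tirkkonen~\cite{WPCT} studied this scaling of the code rate in $U(n)$ through a Gaussian approximation to the volume of a chordal ball. Their lower bound is positive when the squared distance is below $2n$, and Rankin's bound~\cite{Rankin} shows that $2n$ is the threshold. That argument is Euclidean. For a general distance the threshold has, to our knowledge, not been located. The available tools are sphere packing bounds~\cite{Henkel,HR,PWTH}, linear programming bounds of low degree or in small dimension~\cite{CD}, and asymptotic bounds for subspaces of fixed dimension~\cite{BN,BBL}. Plotkin's averaging argument does not suffice. For example, a random pair has squared geodesic distance about $\pi^{2}n/3$, whereas exponentially many diagonal sign matrices have squared distances close to $\pi^{2}n/2$.

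We show that such examples cannot be much larger than this. Once a code has $\e^{Kn}$ codewords, it contains a pair whose ordered angles are all, up to a small error, at most those of a random pair. Thus the largest distances available to large codes are attained by random codes, and no trade-off between the angles is possible. The proof has two parts. First, every sufficiently large code has a subcode whose pairs have the angles of two identically distributed projections that are free with amalgamation over the constant matrices. Second, among all such pairs, the pair given by the invariant measure has the largest angles.

The first part is related to work on asymptotic freeness, which usually starts from an invariant or Gaussian model~\cite{Voiculescu,AF,BBvH,JKE}. Here the matrices come from an arbitrary finite set. We use the observation of~\cite{BBvH} that small covariance suppresses crossing terms, random linear tilts in the spirit of~\cite{Eldan}, and the rectangle property of communication protocols~\cite{KN}. The second part uses the subordination equation of operator-valued free probability~\cite{BMS}. A Plotkin bound for general criteria over a fixed finite alphabet was obtained in~\cite{WBBJ}. No knowledge of free probability is needed below.

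Section~\ref{sec:problem} defines the angles and states the bounds. Section~\ref{sec:calc} derives them. Section~\ref{sec:app} computes the resulting thresholds, and Section~\ref{sec:con} lists open questions. Standard tools and two technical proofs are in the Appendices.

\section{Problem Statement}\label{sec:problem}
For an $n\times n$ matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_{\F}$ for the Frobenius norm, $\|A\|_{2}=\|A\|_{\F}/\sqrt{n}$, $\tau(A)=\tr(A)/n$ and $\Im A=(A-A^{*})/(2\imath)$. Scalars stand for multiples of the identity, and $t_{+}=\max\{t,0\}$.

\subsection{Angles Between Codewords}
The angles $0\le\theta_{1}\le\dots\le\theta_{n}\le\pi$ between $U,V\in U(n)$ are the absolute values of the eigenphases of $U^{*}V$. The singular values of $U-V$ are $2\sin(\theta_{j}/2)$.

We identify the Grassmann manifold $G(n,k)$ with the orthogonal projections of rank $k$ in $\mathbb{C}^{n}$, and put $p=k/n$. If $P,Q\in G(n,k)$ have principal angles $\phi_{1},\dots,\phi_{k}\in[0,\pi/2]$, let
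\begin{equation}
N_{P,Q}(\phi)=\frac{1}{n}\,\#\{j:\phi_{j}\le\phi\}.
\end{equation}
The eigenvalues of $P+Q$ that exceed $1$ are the numbers $1+\cos\phi_{j}$ with $\phi_{j}<\pi/2$. For independent uniformly distributed subspaces of proportional dimension, $N_{P,Q}$ approaches Wachter's law~\cite{Wachter,Collins,Aubrun},
\begin{equation}\label{eq:W}
W_{p}(\phi)=(2p-1)_{+}+\frac{1}{\pi}\int_{0}^{\phi}\frac{\sqrt{\left(\sin^{2}t-(1-2p)^{2}\right)_{+}}}{\sin t}\dd t .
\end{equation}
This function is $(1/\pi)$-Lipschitz in $\phi$. Since at least $2k-n$ principal angles are zero, every pair satisfies
\begin{equation}\label{eq:trivial}
W_{p}(0)\le N_{P,Q}(\phi)\le p=W_{p}(\pi/2).
\end{equation}

The two spaces are related by the embedding
\begin{equation}\label{eq:graph}
U\longmapsto\frac{1}{2}\begin{pmatrix}1&U^{*}\\U&1\end{pmatrix}\in G(2n,n),
\end{equation}
under which $\phi_{j}=\theta_{j}/2$. Note that $W_{1/2}(\phi)=\phi/\pi$.

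\subsection{Coding-theoretic Bounds}
A code is a finite subset of $U(n)$ or $G(n,k)$. Our main results are the following.

\begin{theorem}\label{th:U}
Let $\varepsilon>0$ and $L>0$.
\begin{itemize}
\item[(a)] There is $K=K(\varepsilon,L)$ such that, for every $n$, every code in $U(n)$ of size at least $\e^{Kn}$ has a subcode of size at least $\e^{Ln}$ in which all pairs satisfy
\begin{equation}\label{eq:mainU}
\theta_{j}\le\frac{\pi j}{n}+\varepsilon,\qquad j=1,\dots,n.
\end{equation}
\item[(b)] There is $c=c(\varepsilon)>0$ such that, for all large $n$, some code in $U(n)$ of size at least $\e^{cn^{2}}$ has $|\theta_{j}-\pi j/n|\le\varepsilon$ for all $j$ and all distinct pairs.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:G}
Let $\varepsilon>0$ and $L>0$.
\begin{itemize}
\item[(a)] There is $K=K(\varepsilon,L)$ such that, for all $0<k<n$, every code in $G(n,k)$ of size at least $\e^{Kn}$ has a subcode of size at least $\e^{Ln}$ in which all pairs satisfy
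\begin{equation}\label{eq:mainG}
N_{P,Q}(\phi)\ge W_{k/n}(\phi)-\varepsilon,\qquad 0\le\phi\le\pi/2.
\end{equation}
\item[(b)] There is $c=c(\varepsilon)>0$ such that, for all large $n$ and all $0<k<n$, some code in $G(n,k)$ of size at least $\e^{cn^{2}}$ has $|N_{P,Q}(\phi)-W_{k/n}(\phi)|\le\varepsilon$ for all $\phi$ and all distinct pairs.
\end{itemize}
\end{theorem}

The parts (b) are standard Gilbert-Varshamov arguments, and they show that the profiles in the parts (a) are optimal. The order $n$ of the exponent in Theorem~\ref{th:U}(a) is also optimal. Indeed, a binary code of relative distance $0.4$ gives $\e^{\Omega(n)}$ diagonal sign matrices with $\theta_{j}=\pi$ for all $j>0.6n$. By~(\ref{eq:trivial}), Theorem~\ref{th:G} is informative when $k$ and $n-k$ are both proportional to $n$.

\section{Angle Calculations}\label{sec:calc}
We study the angles through $\tau\ln(z-P-Q)$, where $\Im z>0$ and the logarithm is the principal one. We first attach a function $\Phi_{\nu}(z)$ to each distribution $\nu$ of codewords. We then prove an inequality for $\Phi_{\nu}$ in every dimension, and finally show that $\Phi_{\nu}$ describes the pairs of a suitable subcode.

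\subsection{A Fixed-point Equation}
Let $P$ be a random $n\times n$ orthogonal projection with law $\nu$. For a matrix $w$ with $\Im w>0$, define
\begin{equation}
h_{\nu}(w)=\left(\E(w-P)^{-1}\right)^{-1}-w .
\end{equation}
Split $L^{2}(\nu;\mathbb{C}^{n})$ into the constants and the functions of mean zero. Multiplication by $w$ preserves both parts. Multiplication by $P$ is a Hermitian contraction with diagonal blocks $\E P$, $P'$ and off-diagonal blocks $V$, $V^{*}$. The Schur complement formula gives $h_{\nu}(w)=-\E P-V^{*}(w-P')^{-1}V$. Hence
\begin{equation}\label{eq:hbound}
\Im h_{\nu}(w)\ge0,\qquad\|h_{\nu}(w)\|\le1+1/y\qquad\text{whenever }\Im w\ge y>0 .
\end{equation}

Fix a scalar $z$ with $y=\Im z>0$. By~(\ref{eq:hbound}), the map $w\mapsto z+h_{\nu}(w)$ sends the domain $\{\Im w>y/2,\ \|w-z\|<2+2/y\}$ into a compact subset of itself. Every fixed point with $\Im w>0$ lies in this domain. By the Earle-Hamilton theorem (Appendix~\ref{a:tools}) there is exactly one, denoted by $\omega=\omega_{\nu}(z)$. Its equation reads
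\begin{equation}\label{eq:fix}
\E(\omega-P)^{-1}=\Gamma^{-1},\qquad\Gamma=2\omega-z ,
\end{equation}
and $\Im\omega\ge y$, $\Im\Gamma\ge y$. This is the subordination equation of~\cite{BMS} for two identically distributed summands.

The derivative of the map at $\omega$ has spectral radius less than $1$. By the implicit function theorem, $\omega$ is holomorphic in $z$ and differentiable along line segments of measures. By uniqueness and compactness, it is continuous under weak convergence of $\nu$. Define
\begin{equation}\label{eq:Phi}
\Phi_{\nu}(z)=2\,\E\,\tau\ln(\omega-P)-\tau\ln(2\omega-z).
\end{equation}
Equation~(\ref{eq:fix}) says that the right side is stationary in $\omega$. Therefore
\begin{equation}\label{eq:Phider}
\Phi_{\nu}'(z)=\tau(\Gamma^{-1}).
\end{equation}
By~(\ref{eq:hbound}), $\Phi_{\nu}(z)-\ln z\to0$ as $\Im z\to\infty$.

\subsection*{The Case $n=1$}
Let $P\in\{0,1\}$ have mean $b$, and write $\omega_{b}$, $\Phi_{b}$ and $s=1-2b$. Equation~(\ref{eq:fix}) becomes
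\begin{equation}\label{eq:scalar}
\frac{1-b}{\omega}+\frac{b}{\omega-1}=\frac{1}{2\omega-z},
\end{equation}
so that $2\omega_{b}-z=s+\sqrt{z^{2}-2z+s^{2}}$. By~(\ref{eq:Phider}) and Stieltjes inversion,
\begin{equation}\label{eq:mub}
\Phi_{b}(z)=\int\ln(z-t)\dd\mu_{b}(t).
\end{equation}
Here $\mu_{b}$ is the probability measure with masses $s_{+}$ at $0$ and $(-s)_{+}$ at $2$, and with density $\sqrt{(t(2-t)-s^{2})_{+}}/(\pi t(2-t))$ on $(0,2)$. A change of variable gives
\begin{equation}\label{eq:muW}
\mu_{b}\left([1+\cos\phi,\,2]\right)=W_{b}(\phi).
\end{equation}

We also need the fact that $W_{b}(\phi)$ is convex in $b$. This is clear for $\phi=0$. For $\phi>0$, differentiate~(\ref{eq:W}) and substitute $u=\cot t$ to obtain
\begin{equation}\label{eq:convex}
\frac{\partial W_{b}(\phi)}{\partial s}=-\frac{1}{\pi}\arccos\frac{s\cot\phi}{\sqrt{1-s^{2}}},\qquad0<|s|<\sin\phi .
\end{equation}
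The derivative equals $-1$ for $s<-\sin\phi$ and $0$ for $s>\sin\phi$. It is nondecreasing and $W_{b}(\phi)$ is continuous in $s$, which proves convexity.

\subsection{An Exact Inequality}
For a fixed $z$, the matrix problem can be compared with a direct sum of scalar ones.

\begin{proposition}\label{p:ext}
For every probability measure $\nu$ on $G(n,k)$ and every $z$ with $\Im z>0$, there are $b_{1},\dots,b_{n}\in[0,1]$ with sum $k$ such that
\begin{equation}\label{eq:ext}
\Im\Phi_{\nu}(z)\ge\frac{1}{n}\sum_{j=1}^{n}\Im\Phi_{b_{j}}(z).
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $n$. For $k=0$ or $k=n$, the matrix $\omega$ is scalar and equality holds. Let $0<k<n$. By compactness, we may assume that $\nu$ minimizes $\Im\Phi_{\nu}(z)$ among the probability measures on $G(n,k)$.

Put $\psi(Q)=\Im\tr\ln(\omega-Q)$. As~(\ref{eq:Phi}) is stationary in $\omega$, the derivative of $\Im\Phi$ along $(1-t)\nu+t\delta_{Q}$ at $t=0$ is $\frac{2}{n}(\psi(Q)-\E\psi(P))$. This is nonnegative for every $Q\in G(n,k)$. Hence $\nu$ is supported on the minimizers of $\psi$.

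We find these minimizers by the interlacing argument used for phases of sectorial matrices~\cite{WCKQ}. The matrix $M=1-\omega^{-1}$ has $\Im M>0$. Thus $M=T^{*}(D+\imath)T$, where $T$ is invertible and $D=\operatorname{diag}(d_{1},\dots,d_{n})$ is real with $d_{1}\ge\dots\ge d_{n}$. For $Q=ZZ^{*}$ with $Z^{*}Z=1$, we have
\begin{equation}
\det(\omega-Q)=\det\omega\,\det(Z^{*}MZ).
\end{equation}
Let $\lambda_{1}\ge\dots\ge\lambda_{k}$ be the eigenvalues of the compression of $D$ to the range of $TZ$. Then $\det(Z^{*}MZ)$ is a positive multiple of $\prod_{j}(\lambda_{j}+\imath)$. Since $G(n,k)$ is connected,
\begin{equation}
\psi(Q)=\text{constant}+\sum_{j=1}^{k}\operatorname{arccot}\lambda_{j},
\end{equation}
where $\operatorname{arccot}$ takes values in $(0,\pi)$. Interlacing gives $\lambda_{j}\le d_{j}$. So $Q$ is a minimizer exactly when $\sum_{j}\lambda_{j}=d_{1}+\dots+d_{k}$, that is, when
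\begin{equation}\label{eq:flag}
T^{-1}\operatorname{span}\{e_{j}:d_{j}>d_{k}\}\subseteq\operatorname{range}Q\subseteq T^{-1}\operatorname{span}\{e_{j}:d_{j}\ge d_{k}\}.
\end{equation}

Suppose that $D$ is not scalar. By~(\ref{eq:flag}), in a fixed orthogonal decomposition we have $P=1\oplus\widetilde{P}\oplus0$ almost surely, with $\widetilde{P}$ of size less than $n$. By uniqueness, $\omega$ is the direct sum of the three corresponding fixed points. Then $n\Phi_{\nu}$ is additive over the blocks, and the induction hypothesis for $\widetilde{P}$ proves~(\ref{eq:ext}).

Suppose now that $D=d$ is scalar. Then $M=(d+\imath)S^{2}$ with $S=(\Im M)^{1/2}$. Choose an orthonormal basis in which $S$ is diagonal. In it, $M$ and $\omega=\operatorname{diag}(w_{1},\dots,w_{n})$ are diagonal too. For $P=ZZ^{*}$, let $\Pi$ be the orthogonal projection onto the range of $SZ$. Woodbury's formula gives
\begin{equation}
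(\omega-P)^{-1}=\omega^{-1}+\omega^{-1}Z(Z^{*}MZ)^{-1}Z^{*}\omega^{-1}=\omega^{-1}+\frac{\omega^{-1}S^{-1}\Pi S^{-1}\omega^{-1}}{d+\imath}.
\end{equation}
The numbers $b_{j}=\E\,\Pi_{jj}$ lie in $[0,1]$ and have sum $k$. Since $(d+\imath)S_{jj}^{2}=(w_{j}-1)/w_{j}$, the $j$-th diagonal entry of~(\ref{eq:fix}) is~(\ref{eq:scalar}) with $b=b_{j}$. Thus $w_{j}=\omega_{b_{j}}(z)$.

Moreover, $\arg(w_{j}-1)-\arg w_{j}=\operatorname{arccot}d$ for every $j$, and $\psi$ is constant. Evaluating it at a coordinate projection, we get
\begin{equation}
\psi=\sum_{j}\arg w_{j}+k\operatorname{arccot}d=\sum_{j}\big((1-b_{j})\arg w_{j}+b_{j}\arg(w_{j}-1)\big).
\end{equation}
Substitution in~(\ref{eq:Phi}) gives equality in~(\ref{eq:ext}).
\end{proof}

\subsection{Asymptotic Angles in a Large Code}
In this subsection all objects depend on $n$, which tends to infinity along an arbitrary sequence. An event is \emph{negligible} if, for every fixed $a$, its probability is at most $\e^{-an}$ for all large $n$. A scalar random variable $X$ \emph{vanishes} if $\{|X|>\delta\}$ is negligible for every $\delta>0$. A matrix is \emph{bounded} if its spectral norm is at most a constant independent of $n$. A bounded random matrix $A$ is \emph{spread} if $\tau(AC)$ vanishes for every bounded deterministic $C$.

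Consider a fixed number of independent, finitely valued random variables. A \emph{letter} is a bounded $n\times n$ matrix that is a function of one of them, called its \emph{owner}.

\begin{proposition}\label{p:free}
Fix $\ell\ge2$. Let $F_{1},\dots,F_{\ell}$ be letters such that cyclically adjacent letters have different owners. If $F_{1},\dots,F_{\ell-1}$ are spread, then $\tau(F_{1}\cdots F_{\ell})$ vanishes.
\end{proposition}

The proof is in Appendix~\ref{a:free}. It follows that, if $A$ and $B$ are spread letters with different owners, then every alternating product $ABA\cdots$ is spread. For even length, absorb $C$ into the last letter. For odd length at least three, use $\tau(AB\cdots BAC)=\tau(B\cdots B(ACA))$.

The next lemma, proved in Appendix~\ref{a:subset}, will produce spread letters. We write $\E_{\cF}$ for the average over a finite set $\cF$.

\begin{lemma}\label{l:subset}
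Let $G$ map a nonempty finite set $\cC$ into the unit ball of a Hilbert space, and let $t\ge1$. There is $\cD\subseteq\cC$ with $|\cD|\ge\e^{-2t}|\cC|$ such that every nonempty $\cF\subseteq\cD$ satisfies
\begin{equation}
\|\E_{\cF}G-\E_{\cD}G\|^{2}\le\frac{4}{t}\ln\frac{15t|\cD|}{|\cF|}.
\end{equation}
\end{lemma}

\begin{proposition}\label{p:sub}
Let $\cC\subset G(n,k)$ be codes with $n^{-1}\ln|\cC|\to\infty$. There are subcodes $\cC'$ with $n^{-1}\ln|\cC'|\to\infty$ and probability measures $\nu$ on $\cC$ such that
\begin{equation}\label{eq:sub}
\max_{P\ne Q\in\cC'}\left|\tau\ln(z-P-Q)-\Phi_{\nu}(z)\right|\to0
\end{equation}
uniformly on compact subsets of $\Im z>0$.
\end{proposition}

\begin{proof}
For $m\ge1$, let $z_{m}=\imath(10+1/m)$ and $\Omega_{m}=\{w:\|w-z_{m}\|\le2\}$. Let $w\in\Omega_{m}$, $R=(w-P)^{-1}$ and $h=h_{\nu}(w)$, for any $\nu$. Then $\|R\|\le1/8$ and $\|h\|\le2$. Differentiation gives
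\begin{equation}
h_{\nu}'(w)[X]=\E\left[(h+P)R\,X\,R(h+P)\right].
\end{equation}
Hence $w\mapsto z_{m}+h_{\nu}(w)$ maps $\Omega_{m}$ into itself and is $\frac12$-Lipschitz for $\|\cdot\|_{2}$.

\emph{Step 1: choice of $\nu$.} We iterate this map while shrinking the code. Choose integers $J\to\infty$ with $J^{J+1}\le n^{-1}\ln|\cC|$, and put $t_{j}=nJ^{J+1-j}$. Start with $\cD_{0}=\cC$ and $w_{m,1}=z_{m}$. For $j=1,\dots,J$, let $R_{m,j}(P)=(w_{m,j}-P)^{-1}$. Apply Lemma~\ref{l:subset} to $\cD_{j-1}$, $t_{j}$ and $G=(2^{-m}R_{m,j})_{m\ge1}$, with the norm $\|\cdot\|_{2}$ on each component. Call the resulting set $\cD_{j}$, let $\nu_{j}$ be uniform on it, and put $w_{m,j+1}=z_{m}+h_{\nu_{j}}(w_{m,j})$.

Set $\cD=\cD_{J}$ and $\nu=\nu_{J}$. Summing the losses gives $\ln|\cD|\ge(1-4/J)\ln|\cC|$ and $\ln(|\cD_{j}|/|\cD|)\le4t_{j}/J$. Call $\cF\subseteq\cD$ \emph{large} if $|\cF|\ge\e^{-O(n)}|\cD|$. As $t_{j}\ge nJ$, the lemma yields, for each $m$ and each large $\cF$,
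\begin{equation}\label{eq:stable}
\max_{j\le J}\|\E_{\cF}R_{m,j}-\E_{\cD_{j}}R_{m,j}\|_{2}\to0 .
\end{equation}

\emph{Step 2: a spread letter.} Fix $m$ and let $\omega=\omega_{\nu}(z_{m})$. Taking $\cF=\cD$ in~(\ref{eq:stable}) shows that $\|h_{\nu_{j}}(w_{m,j})-h_{\nu}(w_{m,j})\|_{2}\to0$ uniformly in $j$, because the inverses of both averages are bounded. Therefore
\begin{equation}
\|w_{m,j+1}-\omega\|_{2}\le\tfrac12\|w_{m,j}-\omega\|_{2}+o(1),
\end{equation}
and so $\|w_{m,J}-\omega\|_{2}\to0$. Define
\begin{equation}
A(P)=\Gamma(\omega-P)^{-1}-1=(h_{\nu}(\omega)+P)(\omega-P)^{-1}.
\end{equation}
Then $\|A\|\le3/8$, and $\E_{\cD}A=0$ by~(\ref{eq:fix}). By~(\ref{eq:stable}) with $j=J$, we have $\|\E_{\cF}A\|_{2}\to0$ for every large $\cF$. Hence $A$ is spread under $\nu$. Otherwise, along a subsequence, a set $\{\Re\tau(AC)>\delta\}$ with $C$ bounded would be large and would violate this limit.

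\emph{Step 3: the resolvent.} Let $P,Q$ be independent with law $\nu$, and put $A=A(P)$, $B=A(Q)$. We use a factorization familiar in free probability~\cite{Lehner}. Since $z_{m}-P-Q=(\omega-P)+(\omega-Q)-\Gamma$, multiplying out gives
\begin{equation}
1-AB=\Gamma(\omega-P)^{-1}(z_{m}-P-Q)(\omega-Q)^{-1}.
\end{equation}
Consequently
\begin{equation}
(z_{m}-P-Q)^{-1}=\Gamma^{-1}(1+B)\sum_{r\ge0}(AB)^{r}(1+A).
\end{equation}
The series converges geometrically. Apart from $\Gamma^{-1}$ itself, each term is $\Gamma^{-1}$ times an alternating product. By Proposition~\ref{p:free}, the function
\begin{equation}
g_{P,Q}(z)=\tau\left((z-P-Q)^{-1}\right)-\Phi_{\nu}'(z)
\end{equation}
vanishes, in the sense defined above, at each $z_{m}$.

\emph{Step 4: the subcode.} Call a pair bad if $P=Q$, or if $|g_{P,Q}(z_{m})|>\delta_{n}$ for some $m\le1/\delta_{n}$. If $\delta_{n}\to0$ and $\Lambda_{n}\to\infty$ slowly enough, a pair is bad with probability at most $\e^{-3\Lambda_{n}n}$. So $\lceil\e^{\Lambda_{n}n}\rceil$ independent samples contain no bad pair with positive probability. Let $\cC'$ be such a sample.

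Take any sequence of distinct pairs from $\cC'$. The functions $g_{P,Q}$ are holomorphic, and~(\ref{eq:hbound}) gives $|g_{P,Q}(z)|\le(4+2/y)/y^{2}$ for $y=\Im z$. They tend to zero at the points $z_{m}$, which accumulate at $10\imath$. By Vitali's theorem they tend to zero locally uniformly. Integration along the vertical ray from $z$ to infinity proves~(\ref{eq:sub}).
\end{proof}

\subsection*{Proof of the Upper Bounds}
We prove Theorem~\ref{th:G}(a), and may assume $\varepsilon<1$. For $\phi\le\varepsilon$, inequality~(\ref{eq:mainG}) follows from~(\ref{eq:trivial}) and the Lipschitz property. For each fixed $n$, the pigeonhole principle gives, for large $K$, a subcode of size at least $\e^{Ln}$ with all principal angles at most $\varepsilon$. This subcode satisfies~(\ref{eq:mainG}). So if the claim fails, it fails along a sequence of codes with $n\to\infty$ and $n^{-1}\ln|\cC|\to\infty$. Take $\cC'$ and $\nu$ from Proposition~\ref{p:sub}.

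Let $\varepsilon\le\phi\le\pi/2$. Let $x$ be the midpoint of $[1+\cos\phi,\,1+\cos(\phi-\varepsilon)]$. The half-length of this interval is at least $\delta=(1-\cos\varepsilon)/2$. For $z=x+\imath\varepsilon\delta/4$ and all real $t$,
\begin{equation}
\mathbf{1}\{t\ge1+\cos(\phi-\varepsilon)\}-\frac{\varepsilon}{4}\le\frac{\arg(z-t)}{\pi}\le\mathbf{1}\{t>1+\cos\phi\}+\frac{\varepsilon}{4}.
\end{equation}
We combine this with Propositions~\ref{p:sub} and~\ref{p:ext}, formulas~(\ref{eq:mub}) and~(\ref{eq:muW}), and the convexity of $W_{b}$ in $b$. Uniformly in $\phi$ and in distinct $P,Q\in\cC'$,
\begin{align*}
N_{P,Q}(\phi)&\ge\frac{1}{\pi}\Im\,\tau\ln(z-P-Q)-\frac{\varepsilon}{4}\ \ge\ \frac{1}{\pi n}\sum_{j}\Im\Phi_{b_{j}}(z)-\frac{\varepsilon}{4}-o(1)\\
&\ge\frac{1}{n}\sum_{j}W_{b_{j}}(\phi-\varepsilon)-\frac{\varepsilon}{2}-o(1)\ \ge\ W_{k/n}(\phi)-\frac{\varepsilon}{\pi}-\frac{\varepsilon}{2}-o(1).
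\end{align*}
For large $n$, the subcode $\cC'$ thus satisfies~(\ref{eq:mainG}) and has at least $\e^{Ln}$ elements. This contradiction proves Theorem~\ref{th:G}(a).

For Theorem~\ref{th:U}(a), apply this result to the image of the code under~(\ref{eq:graph}), with error $\varepsilon/(2\pi)$. It gives $\#\{j:\theta_{j}\le\alpha\}\ge n(\alpha-\varepsilon)/\pi$ for $0\le\alpha\le\pi$, which implies~(\ref{eq:mainU}).\hfill$\square$

\subsection*{Proof of Achievability}
Fix $P$, and let $Q$ be uniform in $G(n,k)$ or the image of a Haar unitary under~(\ref{eq:graph}). In the first case $\E N_{P,Q}-W_{p}\to0$ by Wachter's law. The convergence is uniform in $k$, since~(\ref{eq:trivial}) covers the limits $p\to0,1$. In the second case $\E N_{P,Q}=W_{1/2}$ by invariance.

For a Lipschitz function $f$, the Hoffman-Wielandt inequality shows that $\tau f(P+Q)$ is an $O(n^{-1/2})$-Lipschitz function of a Haar unitary. By Appendix~\ref{a:tools}, a fixed deviation from its mean has probability $\e^{-\Omega(n^{2})}$. By monotonicity,~(\ref{eq:trivial}) and the Lipschitz property of $W_{p}$, finitely many piecewise linear $f$ control $\sup_{\phi}|N_{P,Q}(\phi)-W_{p}(\phi)|$ to a given accuracy. So the set of $Q$ for which this supremum exceeds $\varepsilon$ has volume at most $\e^{-cn^{2}}$. Choosing codewords greedily outside these sets proves Theorem~\ref{th:G}(b) and, with error $\varepsilon/(2\pi)$, Theorem~\ref{th:U}(b).\hfill$\square$

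\section{Applications to Coding Theory}\label{sec:app}
Let $f$ be continuous and nondecreasing on $[0,\pi]$. Let $M_{f}(n,d)$ be the largest size of a code in $U(n)$ in which all distinct pairs satisfy $\frac{1}{n}\sum_{j}f(\theta_{j})\ge d$. Define
\begin{equation}
d_{1}=\frac{1}{\pi}\int_{0}^{\pi}f(\theta)\dd\theta,\qquad d_{2}=\max\left\{f\left(\frac{\pi}{2}\right),\frac{f(0)+f(\pi)}{2}\right\}.
\end{equation}

\begin{corollary}\label{c:phases}
Fix $d$ and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $f(0)<d<d_{1}$, then $\ln M_{f}(n,d)=\Theta(n^{2})$.
\item[(ii)] If $d>d_{1}$, then $\ln M_{f}(n,d)=O(n)$. If also $d<d_{2}$, then $\ln M_{f}(n,d)=\Theta(n)$.
\item[(iii)] If $d>d_{2}$ and $f$ is convex or concave as a function of $u=\sin^{2}(\theta/2)$, then $M_{f}(n,d)=O(1)$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bound in (i) and the upper bound in (ii) follow from Theorem~\ref{th:U} and uniform continuity. The upper bound in (i) holds because $U(n)$ is covered by $\e^{O(n^{2})}$ sets of any fixed spectral-norm diameter.

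For the lower bound in (ii), we use the Gilbert-Varshamov bound for block codes in two ways. Binary codes of relative distance close to $1/2$, written as diagonal sign matrices, reach every $d<(f(0)+f(\pi))/2$. Next, take $q$ anticommuting Hermitian unitaries of a fixed size. All angles between two of them equal $\pi/2$. Use them as diagonal blocks, following a $q$-ary code of relative distance $1-2/q$, and pad with an identity block. For large $q$ this reaches every $d<f(\pi/2)$.

For (iii), Rankin's bound says that $M$ codewords include a pair for which the average of $\sin^{2}(\theta_{j}/2)$ is at most $M/(2(M-1))$. Apply Jensen's inequality in the concave case, and $f\le(1-u)f(0)+uf(\pi)$ in the convex case.
\end{proof}

\begin{table}[t]
\caption{Thresholds Between Code Sizes $\e^{\Theta(n^{2})}$, $\e^{\Theta(n)}$ and $O(1)$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llcc@{}}
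\toprule
Criterion, divided by $n$ & $f(\theta)$ & $d_{1}$ & $d_{2}$\\
\midrule
Squared chordal distance & $4\sin^{2}(\theta/2)$ & $2$ & $2$\\
Squared geodesic distance & $\theta^{2}$ & $\pi^{2}/3$ & $\pi^{2}/2$\\
Nuclear norm & $2\sin(\theta/2)$ & $4/\pi$ & $\sqrt{2}$\\
Fourth power of Schatten $4$-norm & $16\sin^{4}(\theta/2)$ & $6$ & $8$\\
Chernoff exponent & $\ln\left(1+\rho\sin^{2}(\theta/2)\right)$ & $2\ln\frac{1+\sqrt{1+\rho}}{2}$ & $\ln\left(1+\frac{\rho}{2}\right)$\\
\bottomrule
\end{tabular}
\end{table}

In terms of the rate $R=\frac{1}{n}\log_{2}|\cC|$ of~\cite{WPCT}, the optimal rate grows linearly in $n$ below $d_{1}$ and stays bounded above it. Table~\ref{tab} lists examples, all of which satisfy the hypothesis on $f$ in (iii). In the last row, $\rho=\gamma^{2}/(1+2\gamma)$ gives the Chernoff bound for differential modulation at signal-to-noise ratio $\gamma$~\cite{HS}. The chordal distance is the only entry without a middle phase, which is why Rankin's bound suffices for it.

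Theorem~\ref{th:U} also applies to criteria that are not of this form. For fixed $0<t<1$, the threshold for the $\lceil tn\rceil$-th smallest singular value of $U-V$ is $2\sin(\pi t/2)$. Truncating $\ln\sin(\theta/2)$ from below shows that the diversity product $\frac12\min|\det(U-V)|^{1/n}$ is at most $\frac12+o(1)$ when $n$ and $R$ tend to infinity. Theorem~\ref{th:U}(b) gives no matching construction here, as it does not exclude very small angles.

The analogous bound is false for singular values in the Stiefel manifold. Independent uniform $n\times k$ isometries satisfy $\E\|X^{*}Y\|_{\F}^{2}=k^{2}/n$. So if $k/n$ is a small constant, almost all singular values of $X-Y$ are near $\sqrt{2}$. However, Theorem~\ref{th:U}(b) gives codes of size $\e^{\Omega(k^{2})}$ in $U(k)$, which can be padded with zero rows. For each of their pairs, about a third of the singular values exceed $\sqrt{3}$.

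\section{Conclusion}\label{sec:con}
A unitary or Grassmannian code with $\e^{Kn}$ codewords, for large $K$, contains pairs whose angle distribution is dominated, up to a small error, by that of a random pair. For unitary codes this locates the zero-rate threshold of every distance that averages a continuous nondecreasing function of the angles. Our proof does not give an explicit $K$, and it would be useful to know how $K$ depends on $\varepsilon$. We have not determined the rate below the threshold, the behavior at the threshold, or the attainable profiles in the Stiefel manifold.

\appendices
\section{Standard Tools}\label{a:tools}
\begin{itemize}
\item \emph{Earle-Hamilton theorem}~\cite{EH}. A holomorphic map from a bounded domain of $\mathbb{C}^{d}$ into a compact subset of it has a unique fixed point, and its iterates converge to that point. By Montel's theorem the derivatives of the iterates tend to zero. Hence the derivative at the fixed point has spectral radius less than $1$.
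\item \emph{Concentration of measure.} A real $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2\e^{-c_{0}dt^{2}}$ on the unit sphere of $\mathbb{R}^{d}$, where $c_{0}>0$ is absolute~\cite{Ledoux}. On $U(n)$ with Haar measure and the Frobenius norm, the bound is $2\e^{-nt^{2}/12}$~\cite{MM}.
\item \emph{Cumulants.} The joint cumulant of $X_{1},\dots,X_{r}$ is $\sum_{\pi}c_{\pi}\prod_{S\in\pi}\E\prod_{j\in S}X_{j}$. The sum is over the partitions of $\{1,\dots,r\}$, and $c_{\pi}=(-1)^{|\pi|-1}(|\pi|-1)!$.
\end{itemize}

\section{Proof of Proposition~\ref{p:free}}\label{a:free}
We may assume that all letters have norm at most $1$, and we use induction on $\ell$. For $\ell=2$, condition on the owner of $F_{2}$ and apply the definition of a spread matrix to the worst value of $F_{2}$. Let $\ell\ge3$, and assume the claim for all shorter words.

\subsection*{Three or More Owners}
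Let $u$ own $F_{\ell}$. If the letters of $u$ are deleted, the owners of the remaining letters form $m$ maximal cyclic runs, where $2\le m<\ell$. Cut the original cyclic word just before the first letter of each run. This writes the trace as $\tau(H_{1}\cdots H_{m})$, numbered so that $H_{m}$ contains $F_{\ell}$. For a fixed value of $u$, the $H_{i}$ are letters, and cyclically adjacent ones have different owners.

For $i<m$, we have $H_{i}=A_{1}C_{1}\cdots A_{t}C_{t}$. Here the $A_{j}$ are spread letters of one owner and the $C_{j}$ are spread letters of $u$, except that $C_{t}$ may be the identity. Since $H_{m}$ contains at least two letters, $2t<\ell$. By induction, $\tau(H_{i}C(u))$ vanishes for every bounded function $C(u)$. Put
\begin{equation}
q(u,\delta)=\max_{i<m}\max_{\|C\|\le1}\Pr\left(|\tau(H_{i}C)|>\delta\mid u\right).
\end{equation}
Taking $C(u)$ to be a maximizer shows that $n^{-1}\ln\E q(u,\delta)\to-\infty$ for each $\delta>0$. Hence there are $\delta_{n}\to0$ and $\Lambda_{n}\to\infty$ with $\E q(u,\delta_{n})\le\e^{-2\Lambda_{n}n}$.

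Call $u$ good if $q(u,\delta_{n})\le\e^{-\Lambda_{n}n}$. By Markov's inequality, the other values form a negligible event. Along any sequence of good values, $H_{1},\dots,H_{m-1}$ are spread, so $\tau(H_{1}\cdots H_{m})$ vanishes conditionally, by induction. Applying this to the worst good value proves the claim for all words of length $\ell$ with at least three owners.

\subsection*{Two Owners}
Now $\ell=2r$ with $r\ge2$, and the trace is
\begin{equation}
\Psi(x,y)=\tau\big(A_{1}(x)B_{1}(y)\cdots A_{r}(x)B_{r}(y)\big).
\end{equation}
Suppose that it does not vanish. Multiply a letter by a power of $\imath$ and pass to a subsequence, so that $\Pr(\Re\Psi>5\delta)\ge\e^{-an}$ for some $0<\delta<1$ and $a>0$. Put $\lambda=2/\delta$ and $\beta=8\lambda r^{3}+1$.

\emph{Step 1: a product set.} We find a set $X\times Y$ of probability $\e^{-O(n)}$ with
\begin{equation}\label{eq:rect}
\Pr\left(\Re\Psi\le\delta\mid X\times Y\right)\le\e^{-\beta n}.
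\end{equation}
Write $F=F_{1}\cdots F_{\ell}$, and let $V$ be uniform on the unit Frobenius sphere of $\mathbb{C}^{n\times v}$. The function $\Re\tr(V^{*}FV)$ is $2$-Lipschitz in $V$ and has mean $\Re\Psi$. Choose the constant $v$ large enough. By concentration and averaging, there is then a fixed $V$ for which
\begin{equation}
\mathcal{E}=\left\{(x,y):|\Re\tr(V^{*}FV)-\Re\Psi|>\delta\right\}
\end{equation}
has probability at most $\frac14\e^{-(a+\beta)n}$.

Fix a $(\delta/\ell)$-net of the unit ball of $\mathbb{C}^{n\times v}$, of size $\e^{O(n)}$, and a rule for rounding to it. Let $V_{0}=V$, and let $V_{i}$ be the rounding of $F_{\ell+1-i}V_{i-1}$. Then $\|V_{\ell}-FV\|_{\F}\le\delta$. So outside $\mathcal{E}$, the estimate $\Re\tr(V^{*}V_{\ell})$ is within $2\delta$ of $\Re\Psi$.

Given $V_{i-1}$, the value of $V_{i}$ depends on only one of $x$ and $y$. The values of $(V_{1},\dots,V_{\ell})$ therefore partition the pairs into $N=\e^{O(n)}$ product sets, and the estimate is constant on each. The sets with estimate above $3\delta$ have total probability at least $\frac12\e^{-an}$. Discard those of probability less than $\e^{-an}/(4N)$. The rest have total probability at least $\frac14\e^{-an}$, so in one of them $\mathcal{E}$ has conditional probability at most $\e^{-\beta n}$. This set satisfies~(\ref{eq:rect}).

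From now on we condition on $X\times Y$. The owners remain independent, and spread letters remain spread.

\emph{Step 2: small cumulants.} Let $\xi_{1},\dots,\xi_{r}$ be $n\times n$ matrices with independent circular complex Gaussian entries of variance $\lambda$. Tilt the law of $x$ by a factor proportional to
\begin{equation}
\exp\Big(2\Re\sum_{j}\tr\big(\xi_{j}^{*}A_{j}(x)\big)\Big).
\end{equation}
Let $m(\xi)$ be the tilted mean of $A_{1}$. Let $\kappa(\xi)$ be the tensor of tilted joint cumulants of $(A_{1})_{\alpha_{1}},\dots,(A_{r})_{\alpha_{r}}$, where each $\alpha_{j}$ is a matrix position. Then
\begin{equation}
\kappa(\xi)_{\alpha_{1}\cdots\alpha_{r}}=\frac{\partial^{r-1}m(\xi)_{\alpha_{1}}}{\partial\overline{(\xi_{2})_{\alpha_{2}}}\cdots\partial\overline{(\xi_{r})_{\alpha_{r}}}}.
\end{equation}
All derivatives of $m$ are bounded functions of $\xi$. Put $\kappa_{A}=\E_{\xi}\kappa(\xi)$. Gaussian integration by parts gives
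\begin{equation}
(\kappa_{A})_{\alpha_{1}\cdots\alpha_{r}}=\lambda^{-(r-1)}\,\E_{\xi}\left[m(\xi)_{\alpha_{1}}(\xi_{2})_{\alpha_{2}}\cdots(\xi_{r})_{\alpha_{r}}\right].
\end{equation}
The products $(\xi_{2})_{\alpha_{2}}\cdots(\xi_{r})_{\alpha_{r}}$ are orthogonal, with squared norm $\lambda^{r-1}$. By Bessel's inequality, the Euclidean norm of $\kappa_{A}$ satisfies
\begin{equation}
\|\kappa_{A}\|_{\F}^{2}\le\lambda^{-(r-1)}\,\E_{\xi}\|m(\xi)\|_{\F}^{2}\le n/\lambda .
\end{equation}

Define $\kappa_{B}$ in the same way, using an independent tilt of $y$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form with $\langle A_{1}\otimes\cdots\otimes A_{r},B_{1}\otimes\cdots\otimes B_{r}\rangle=\tau(A_{1}B_{1}\cdots A_{r}B_{r})$. It matches the entries of the two tensors bijectively, sums their products and divides by $n$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:small}
|\langle\kappa_{A},\kappa_{B}\rangle|\le1/\lambda=\delta/2 .
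\end{equation}

\emph{Step 3: the contradiction.} Draw the two tilts, and then draw $x_{1},\dots,x_{r}$ and $y_{1},\dots,y_{r}$ independently from the tilted laws. Denote the overall expectation by $\widetilde{\E}$. The cumulant formula gives
\begin{equation}\label{eq:replica}
\langle\kappa_{A},\kappa_{B}\rangle=\sum_{\pi,\sigma}c_{\pi}c_{\sigma}\,\widetilde{\E}\,\tau\big(A_{1}(x_{\pi(1)})B_{1}(y_{\sigma(1)})\cdots A_{r}(x_{\pi(r)})B_{r}(y_{\sigma(r)})\big),
\end{equation}
where $\pi(j)$ is the number of the block of $\pi$ containing $j$.

We compare this law with that of independent untilted copies. Bound the normalizing constant of the tilt from below by Jensen's inequality. With $S_{j}=\sum_{i=1}^{r}(A_{j}(x_{i})-\E A_{j})$, the density of $(x_{1},\dots,x_{r})$ is then at most
\begin{equation}
\E_{\xi}\exp\Big(2\Re\sum_{j}\tr(\xi_{j}^{*}S_{j})\Big)=\exp\Big(\lambda\sum_{j}\|S_{j}\|_{\F}^{2}\Big)\le\e^{4\lambda r^{3}n}.
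\end{equation}
The joint density of all $2r$ variables is thus at most $\e^{(\beta-1)n}$.

By~(\ref{eq:rect}), the term of~(\ref{eq:replica}) in which both partitions have one block has real part at least $\delta-o(1)$. Every other term is a word of length $\ell$ with at least three owners. Its trace vanishes for independent untilted copies, by the case already proved. The density bound then shows that it contributes $o(1)$. Hence $\Re\langle\kappa_{A},\kappa_{B}\rangle\ge\delta-o(1)$, contradicting~(\ref{eq:small}).\hfill$\square$

\section{Proof of Lemma~\ref{l:subset}}\label{a:subset}
Choose a nonempty $\cD'\subseteq\cC$ that maximizes $t\|\E_{\cD'}G\|^{2}+\ln|\cD'|$, and put $m=\E_{\cD'}G$. Comparison with $\cC$ gives $|\cD'|\ge\e^{-t}|\cC|$. Let $\cD$ be the part of $\cD'$ on which $\Re\langle G-m,m\rangle\ge-1/t$. This function has mean zero on $\cD'$ and is at most $1$. Hence $|\cD|\ge|\cD'|/(2t)\ge\e^{-2t}|\cC|$.

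For nonempty $\cF\subseteq\cD$, maximality gives
\begin{equation}
\|\E_{\cF}G-m\|^{2}=\|\E_{\cF}G\|^{2}-\|m\|^{2}-2\Re\langle\E_{\cF}G-m,m\rangle\le\frac{1}{t}\ln\frac{|\cD'|}{|\cF|}+\frac{2}{t}\le\frac{1}{t}\ln\frac{15t|\cD|}{|\cF|}.
\end{equation}
Apply this to $\cF$ and to $\cD$, and use the triangle inequality.\hfill$\square$

\end{document}
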